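# UNIQUE SPARSEST REPRESENTATIONS FOR MULTIPLE MEASUREMENT VECTORS (MMV) ON MOST SUPPORTS OF AN INCOHERENT DICTIONARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Huo showed that a representation with fewer than $(1+1/M)/2$ nonzero rows is the unique solution of both $\ell_0$ and $\ell_1$ minimization, where $M$ is the mutual coherence of the dictionary. We extend this conclusion to $k\le c/(M^2\log^5 n)$ rows, for all but a fraction $e^{-1/(16M)}$ of the supports of size $k$. Here $c$ is an absolute constant, and the dictionary is any real $m\times n$ matrix with unit columns and $n\ge 2m$.

On each good support the conclusion holds for *every* coefficient matrix, of any rank and with any number of columns. It also holds for all the diversity measures $J^{(p,q)}$ with $0\le p\le1$ and $1\le q\le2$. Earlier coherence-based $\ell_0$ guarantees at comparable sparsity require generic coefficients. Both the sparsity level and the exponent of the exceptional fraction are optimal up to logarithmic factors.

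## 1. INTRODUCTION

In the Multiple Measurement Vector (MMV) problem, several signals are to be expanded in a few common atoms of a dictionary. Neuromagnetic imaging is a standard application [3]. Algebraically, we are given $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times L}$, and we look for a solution of

$$AX=B$$

with few nonzero rows. The indices of these rows form the *support* of $X$. The case $L=1$ is the Single Measurement Vector (SMV) problem.

Throughout, the columns $a_i$ of $A$ have unit length and $n\ge2m$. We write $G=A^TA$ and $M=\max_{i\ne j}|G_{ij}|$. Welch's bound [14] gives

$$M^2\ge\frac{n-m}{m(n-1)}\ge\frac1n. \tag{1}$$

Chen and Huo [1, Theorems 2.4 and 3.1] proved that a solution with fewer than $(1+1/M)/2$ nonzero rows is the unique sparsest solution and the unique $\ell_1$ minimizer. This extended the SMV theorem of [4]. Gribonval and Nielsen [5] showed that, in the same range, all concave sparsity measures have the same minimizer. For $\ell_0$ uniqueness the bound can be raised by $(\operatorname{rank}X-1)/2$ [2, 6]. At fixed rank, however, guarantees for all supports stop at order $1/M$.

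Larger sparsity is possible when the support is random. Candès and Romberg [7] treated pairs of bases. Tropp [8] reached order $1/(M^2\log n)$ for general dictionaries under a spectral norm condition; see also [9], and [10] for MMV. These results randomize the coefficients too: they use random signs for $\ell_1$ recovery and a continuous distribution for $\ell_0$ uniqueness. Recently, Z. Chen et al. [11] proved $\ell_1$ recovery of all vectors on a random support of linear size, for randomly subsampled bounded unitary matrices. Phase transitions of $\ell_1$ minimization are studied in [12]. We do not improve these $\ell_1$ results in their own settings.

Our question is whether, on a typical support, *every* representation is the sparsest one. Success of $\ell_1$ minimization does not settle this, because the $\ell_1$ norm hardly sees small entries, while the $\ell_0$ norm counts them fully. We give a positive answer for $k\le c/(M^2\log^5n)$, and the same supports serve for every exponent between $0$ and $1$. To our knowledge, for general dictionaries and arbitrary coefficients, no coherence guarantee beyond order $1/M$ was available for any exponent $p<1$.

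Section 2 states the results on $\ell_0$ minimization. Section 3 states the equivalence with $\ell_1$ and $\ell_p$ minimization. Section 4 contains the proofs, and Section 5 discusses sharpness.

## 2. $\ell_0$ NORM SOLUTIONS

### 2.1. Formulation

Let $\Omega=\{1,\dots,n\}$, and let $x^{(i)}$ be the $i$th row of $X$. The sparsest representation is defined by

$$(\mathbf{P0}):\quad\min\ \#\{i\in\Omega:x^{(i)}\neq0\},\quad\text{s.t. }AX=B.$$

A *null vector* is a vector $h\in\mathbb R^n$ with $Ah=0$. Subscripts that are sets denote restrictions, as in $h_S$, $X_S$ and $G_{U,Y}$. Logarithms are natural.

### 2.2. Uniqueness of $\ell_0$ Minimization

**Theorem 2.1** *There is an absolute constant $c>0$ such that the following holds. If*

$$1\le k\le\frac{c}{M^2\log^5n}, \tag{2}$$

*then all but a fraction $e^{-1/(16M)}$ of the $k$-element sets $S\subset\Omega$ have this property: for every $L$, every $X\in\mathbb R^{n\times L}$ supported in $S$ is the unique solution of* **(P0)** *with $B=AX$.*

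The bound (2) exceeds $(1+1/M)/2$ as soon as $M\log^5n$ is smaller than an absolute constant. When $M$ is of order $m^{-1/2}$, it allows order $m/\log^5n$ rows in place of order $\sqrt m$.

The underlying reason is that an incoherent dictionary has few short linear dependences.

**Theorem 2.2** *There are absolute constants $c_0,C>0$ such that, for every integer $u$ with $1/M\le u\le c_0/(M^2\log^3n)$, the null vectors with at most $u$ nonzero entries have at most*

$$\exp\big(Cu^{3/2}M\log^{5/2}n\big)$$

*different supports.*

When $uM^2\log^5n$ is small, this number is $e^{\varepsilon u}$ with $\varepsilon$ small. By comparison, there are $\binom nu$ sets of size $u$.

## 3. $\ell_1$ AND $\ell_p$ NORM SOLUTIONS

### 3.1. Model

The convex relaxation considered in [1] is

$$(\mathbf{P1}):\quad\min\ \sum_{i,j}|x_{ij}|,\quad\text{s.t. }AX=B.$$

Problems **(P0)** and **(P1)** both belong to the family of diversity measures [3]

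$$J^{(p,q)}(X)=\sum_{i\in\Omega}\|x^{(i)}\|_q^p,$$

where $0^0=0$. We also consider $J_f(X)=\sum_if(\|x^{(i)}\|_2)$.

**Definition 3.1** *An objective $J$ is admissible if it is one of the following:*

- *$J^{(p,q)}$, with $0\le p\le1$ and $1\le q\le2$;*
- *$J_f$, where $f:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and not identically zero, and $f(0)=0$.*

On a prescribed support, these objectives need not agree; see [13]. For example, in $\mathbb R^4$ take $a_i=e_i$ for $i\le3$, and

$$a_4,a_5=t(e_1+e_2+e_3)\pm\sqrt{1-3t^2}\,e_4,\qquad 0<t<1/3.$$

The null space is spanned by $(2t,2t,2t,-1,-1)$. Hence **(P1)** recovers every vector supported in $\{1,2,3\}$. Yet $a_1+a_2+a_3$ has a representation with two atoms.

### 3.2. Uniqueness and Equivalence

The next theorem is our main result. It contains Theorem 2.1 as the case $p=0$.

**Theorem 3.2** *Under (2), all but a fraction $e^{-1/(16M)}$ of the $k$-element sets $S$ have this property: for every $L$, every $X\in\mathbb R^{n\times L}$ supported in $S$ is the unique minimizer of every admissible objective among the solutions of $AX'=AX$. In particular, $X$ is the unique solution of both* **(P0)** *and* **(P1)**.

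Thus, on these supports, one linear program finds the global minimizer of all these non-convex problems. We deduce Theorem 3.2 from a null space inequality for truncated $\ell_1$ norms.

**Theorem 3.3** *There is an absolute constant $c_1>0$ such that the following holds. Let $0<\gamma<1$, $k\ge1$ and $kM^2\log^5n\le c_1\gamma^3$. Then all but a fraction $e^{-\gamma/(4M)}$ of the $k$-element sets $S$ satisfy*

$$\sum_{i\in S}\min(|h_i|,\tau)\le\gamma\sum_{i\in\Omega}\min(|h_i|,\tau) \tag{3}$$

*for all null vectors $h$ and all $\tau>0$.*

Large $\tau$ gives the usual $\ell_1$ null space property on $S$. Small $\tau$ shows that at most a proportion $\gamma$ of the support of any null vector lies in $S$.

## 4. PROOFS

Put $\lambda=\log n$. For $h\in\mathbb R^n$, define

$$F(h)=\sum_{i}\min(|h_i|,1),\qquad U(h)=\{i:|h_i|>1\}.$$

We will cover the sets $U(h)$ by a small family of small sets, and then show that a random support meets each member in few points. The difficulty is that the entries of $h$ on $U(h)$ are unbounded and may occupy many scales. We therefore eliminate these entries exactly (Section 4.1), approximate the remaining ones (Section 4.2), and show that few eliminated sets suffice (Section 4.3).

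In Sections 4.1–4.3 we fix an integer $u$ with

$$1/M\le u\le c_0/(M^2\lambda^3), \tag{4}$$

where $c_0$ is a sufficiently small absolute constant. By (1), we may then assume $\lambda\ge4$, $u\le n/4$ and $17M\sqrt u\le1$. Put $b=\lceil16u^2M^2\rceil$, so that $b\le17u^2M^2\le u$.

### 4.1. Eliminating a Set of Atoms

The first lemma uses the determinant maximization argument for volumetric spanners [16]. The point here is that only $b$ atoms have to be added to $U$.

**Lemma 4.1** *For every $U\subset\Omega$ with $|U|\le u$, there is a set $Z\subset\Omega\setminus U$ of size $b$ with the following property. Writing $Y=U\cup Z$, for each $i\notin Y$ there is $\alpha_i\in\mathbb R^Y$ such that*

$$G_{U,Y}\alpha_i=G_{U,i},\qquad\|\alpha_i\|_2\le1.$$

*Proof.* If $U$ is empty, any $Z$ will do. Otherwise let $g_i=G_{U,i}=A_U^Ta_i$. These vectors lie in $V=\operatorname{range}(G_{U,U})$, and we regard all operators below as acting on $V$.

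Choose $Z$ of size $b$ to maximize the determinant of the positive definite operator

$$\Sigma=G_{U,U}^2+R,\qquad R=\sum_{z\in Z}g_zg_z^T.$$

Put $\tau_i=g_i^T\Sigma^{-1}g_i$.

Let $\Pi$ be the projection onto the eigenvectors of $G_{U,U}$ in $V$ with eigenvalue below $1/2$. Since $\|G_{U,U}-I\|_F^2\le u^2M^2$, we have $\operatorname{rank}\Pi\le4u^2M^2\le b/4$.

The operator $\Sigma'=\Sigma+\Pi/4$ satisfies $\Sigma'\succeq I/4$. Using $R\preceq\Sigma$ and $\Sigma^{-1}\succeq\Sigma'^{-1}$, we get

$$\operatorname{tr}\big((\Sigma^{-1}-\Sigma'^{-1})R\big)\le\operatorname{tr}\big((\Sigma^{-1}-\Sigma'^{-1})\Sigma\big)=\operatorname{tr}(\Sigma'^{-1}\Pi/4)\le b/4.$$

Also $\operatorname{tr}(\Sigma'^{-1}R)\le4\operatorname{tr}R\le4buM^2\le b/4$. Hence $\sum_{z\in Z}\tau_z\le b/2$, and some $z\in Z$ has $\tau_z\le1/2$.

Replacing this $z$ by an index $i\notin Y$ multiplies the determinant by

$$(1-\tau_z)(1+\tau_i)+(g_z^T\Sigma^{-1}g_i)^2.$$

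By maximality this factor is at most $1$, so $\tau_i\le1$. Finally, $\Sigma=G_{U,Y}G_{Y,U}$. Therefore $\alpha_i=G_{Y,U}\Sigma^{-1}g_i$ satisfies $G_{U,Y}\alpha_i=g_i$ and $\|\alpha_i\|_2^2=\tau_i\le1$. ∎

For each $U$ we fix one such set and call it $Z(U)$.

### 4.2. Approximating the Remaining Entries

Banaszczyk's theorem [15] states the following. If a convex body in $\mathbb R^d$ has standard Gaussian measure at least $1/2$, and $v_1,\dots,v_J$ have Euclidean norm at most $1/5$, then some signed sum $\sum_l\varepsilon_lv_l$ lies in the body.

Apply this to an intersection of slabs and a large ball. It follows that, for any $v_l$ with $\|v_l\|_2\le1$ and any collection of at most $n$ vectors $w_i$, there are signs with

$$\Big|\Big\langle w_i,\sum_l\varepsilon_lv_l\Big\rangle\Big|\le C\sqrt\lambda\,\|w_i\|_2\quad\text{for all }i. \tag{5}$$

We combine (5) with repeated halving, as is done for coresets in [17].

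**Lemma 4.2** *There is an absolute constant $C_1\ge3$ such that the following holds with $\Delta=C_1M\sqrt{u\lambda}$. Let $|U|\le u$, $Z=Z(U)$ and $Y=U\cup Z$. For each integer $1\le N\le u$ there is a set $\mathcal N_N(U)\subset\mathbb R^{Y^c}$, of size at most $e^{2\lambda N}$, with this property. If $h$ is a null vector, $\|h_Z\|_\infty\le1$ and $r\ge u+\|h_{Y^c}\|_1$, then*

$$\|h_{Y^c}\|_\infty\le r\Delta,\qquad\min_{v\in\mathcal N_N(U)}\|h_{Y^c}-rv\|_\infty\le r\Delta/N.$$

*Proof.* Since $Gh=0$, for each $i\notin Y$ we have

$$\sum_j\big(G_{ij}-\langle\alpha_i,G_{Y,j}\rangle\big)h_j=0.$$

By Lemma 4.1, the coefficients with $j\in U$ vanish.

Put $d_j=M\sqrt u$ for $j\in Z$, and $d_j=1$ for $j\notin Y$. For $i\notin Y$ and $j\notin U$, define

$$W_{ij}=d_j(I-G)_{ij},\qquad\beta_j=d_jG_{Y,j},\qquad K_{ij}=W_{ij}+\langle\alpha_i,\beta_j\rangle,\qquad x_j=h_j/d_j.$$

The identity above now reads $h_{Y^c}=Kx$. Moreover,

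$$|W_{ij}|\le M,\qquad\|\beta_j\|_2\le2M\sqrt u,\qquad\|x\|_1\le\frac b{M\sqrt u}+\|h_{Y^c}\|_1\le r.$$

In particular $|K_{ij}|\le3M\sqrt u\le\Delta$, which gives the first assertion.

For the second, let $\mathcal N_N(U)$ consist of the vectors $Kz/N$, where $z$ is an integer vector with $\|z\|_1\le N$. There are at most $(2n+1)^N\le e^{2\lambda N}$ of them.

*Halving step.* Let $N'\ge N$ be an integer, and let $z$ be an integer vector with $J=\|z\|_1\le2N'$. Write $z=\sum_{l=1}^Js_le_{j_l}$ with $s_l=\pm1$. In $\mathbb R^Y\oplus\mathbb R^J$, set

$$v_l=\frac{s_l}{\sqrt2}\Big(\frac{\beta_{j_l}}{2M\sqrt u},\,e_l\Big),\qquad w_i=\sqrt2\,\Big(2M\sqrt u\,\alpha_i,\,(W_{ij_l})_{l\le J}\Big).$$

Then $\|v_l\|_2\le1$, $\|w_i\|_2^2\le8M^2(u+N')$ and $\langle w_i,v_l\rangle=s_lK_{ij_l}$.

Choose signs by (5), and let $z'$ be the sum of the terms $s_le_{j_l}$ in the smaller sign class. Then $\|z'\|_1\le N'$ and $z-2z'=\pm\sum_l\varepsilon_ls_le_{j_l}$. Hence, with $C'$ absolute,

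$$\Big\|\frac{Kz}{2N'}-\frac{Kz'}{N'}\Big\|_\infty\le\frac{C'M\sqrt{\lambda(u+N')}}{N'}. \tag{6}$$

*Iteration.* Round $2^sNx/r$ toward zero to obtain an integer vector $z$ with $\|z\|_1\le2^sN$. For large $s$, we have $\|Kx/r-Kz/(2^sN)\|_\infty\le M/N$.

Now apply the halving step with $N'=2^{s-1}N,\dots,2N,N$. Since $N\le u$, the error (6) at $N'=2^jN$ is at most $C'2^{-j/2}M\sqrt{2u\lambda}/N$. These errors form a geometric series, so the total error is at most $\Delta/N$ for a suitable $C_1$. ∎

The constant $C_1$ does not depend on $c_0$. We decrease $c_0$ so that (4) implies $25\lambda\Delta\le1$.

### 4.3. A Small Family of Containers

We borrow the word *container* from [19]. The disjoint-events count in the next proof follows the probabilistic proofs of Bollobás-type set-pair inequalities [18].

**Proposition 4.3** *Under (4), there is a family $\mathcal Q_u$ of subsets of $\Omega$, each of size at most $4u$, such that*

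$$\log|\mathcal Q_u|\le C_0u^{3/2}M\lambda^{5/2}$$

*with $C_0$ absolute, and such that $U(h)$ is contained in a member of $\mathcal Q_u$ for every null vector $h$ with $F(h)\le u$.*

*Proof.* Let $\mathcal H$ be the set of null vectors with $F(h)\le u$. Note that $|U(h)|\le u$ for $h\in\mathcal H$.

*Step 1: two families attached to a set.* Fix $U$ with $|U|\le u$, and let $Z=Z(U)$ and $Y=U\cup Z$.

Put $N_0=\lceil20\Delta u\rceil$. Since $\Delta u\ge1$, we have $N_0\le21\Delta u\le u$. Let $\mathcal Q(U)$ consist of those sets

$$Y\cup\{i\notin Y:5u|v_i|>3/4\},\qquad v\in\mathcal N_{N_0}(U),$$

that have at most $4u$ elements.

For each integer $g$ with $1/(5\lambda\Delta)\le g\le u$, put $N_g=\lceil20\lambda\Delta g\rceil$. Then $N_g\le25\lambda\Delta g\le u$. For each $v\in\mathcal N_{N_g}(U)$, take the indices of the $g$ largest entries of $|v|$, breaking ties by index. Let $\mathcal T(U)$ be the family of all sets obtained in this way.

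The members of $\mathcal T(U)$ are disjoint from $Y$, and at most $e^{50\lambda^2\Delta g}$ of them have size $g$.

*Step 2: a dichotomy.* We claim that if $h\in\mathcal H$ and $\|h_Z\|_\infty\le1$, then $U(h)$ either is contained in a member of $\mathcal Q(U)$ or contains a member of $\mathcal T(U)$. Write $y=h_{Y^c}$.

Suppose first that $\|y\|_1\le4u$. Lemma 4.2 with $r=5u$ gives $v\in\mathcal N_{N_0}(U)$ with $\|y-5uv\|_\infty\le1/4$. The corresponding set contains $U(h)$. Its elements outside $Y$ satisfy $|h_i|>1/2$, so there are at most $2u$ of them. Since $|Y|\le2u$, the set belongs to $\mathcal Q(U)$.

Suppose next that $\|y\|_1>4u$, and put $r=u+\|y\|_1$. The entries of $y$ of magnitude at most $2$ have total magnitude at most $2F(h)\le2u$. The other entries number at most $u$, and their total magnitude exceeds $\|y\|_1/2>2r/5$.

Since $\sum_{g\le u}1/g\le2\lambda$, there is $g\le u$ for which the $g$th largest magnitude $a$ among the entries of $y$ satisfies

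$$a>2,\qquad a\ge\frac r{5\lambda g}.$$

Lemma 4.2 gives $a\le r\Delta$, and hence $g\ge1/(5\lambda\Delta)$. It also gives $v\in\mathcal N_{N_g}(U)$ with

$$\|y-rv\|_\infty\le\frac r{20\lambda g}\le\frac a4.$$

The $g$ largest entries of $r|v|$ are therefore at least $3a/4$. At their indices, $|y_i|\ge a/2>1$. These indices form a member of $\mathcal T(U)$ inside $U(h)$, which proves the claim.

*Step 3: an event attached to a set.* Let $\eta=60\lambda^2\Delta$. Form a random set $D\subset\Omega$ by including each index independently with probability $1-e^{-\eta}$. Let $E(U)$ be the event that $D$ misses $U$ and meets every member of $\mathcal T(U)$.

The probability that $D$ misses some member of $\mathcal T(U)$ is at most

$$\sum_{1/(5\lambda\Delta)\le g\le u}e^{50\lambda^2\Delta g-\eta g}\le ue^{-2\lambda}\le\frac12.$$

These members are disjoint from $U$. By independence,

$$\Pr(E(U))\ge\tfrac12e^{-\eta u}. \tag{7}$$

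*Step 4: selection.* Fix a set $Z$ of size $b$, and let $\mathcal H_Z=\{h\in\mathcal H:Z(U(h))=Z\}$. Every $h\in\mathcal H_Z$ satisfies $\|h_Z\|_\infty\le1$, because $Z$ is disjoint from $U(h)$.

Choose $h^1,h^2,\dots\in\mathcal H_Z$ successively, for as long as possible, so that $U_l=U(h^l)$ is contained in no member of $\mathcal Q(U_1)\cup\dots\cup\mathcal Q(U_{l-1})$.

If $j<l$, Step 2 shows that $U_l$ contains a member of $\mathcal T(U_j)$. So on the event $E(U_j)$ the set $D$ meets $U_l$, and $E(U_l)$ fails. The events $E(U_l)$ are therefore pairwise disjoint. By (7), the selection stops after at most $2e^{\eta u}$ steps. At that point, $U(h)$ lies in a member of $\bigcup_l\mathcal Q(U_l)$ for every $h\in\mathcal H_Z$.

Let $\mathcal Q_u$ be the union of these families over all $Z$. There are at most $n^b$ choices of $Z$, and $b\le\Delta u$. Hence

$$\log|\mathcal Q_u|\le b\lambda+\log2+\eta u+2\lambda N_0\le C_0u^{3/2}M\lambda^{5/2}.\qquad∎$$

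### 4.4. Proof of Theorem 3.3

For small $c_1$, the hypothesis and (1) imply $\lambda\ge4$ and $k\le n$. Let $S$ be a uniformly random $k$-element set.

*Intersections with containers.* For any set $Q$ with $|Q|\le4u$,

$$\mathbb E\,e^{|S\cap Q|}=\sum_{T\subset Q}(e-1)^{|T|}\Pr(T\subset S)\le\Big(1+(e-1)\frac kn\Big)^{4u}\le e^{8ukM^2}.$$

Apply Markov's inequality and a union bound over $Q\in\mathcal Q_u$ and over the at most $n$ integers $u$ satisfying (4). With probability at least $1-e^{-\gamma/(4M)}$, all such $u$ and $Q$ satisfy

$$|S\cap Q|\le8ukM^2+C_0u^{3/2}M\lambda^{5/2}+\lambda+\frac\gamma{4M}. \tag{8}$$

Fix a set $S$ for which (8) holds.

*One level set.* Every null vector satisfies $h=(I-G)h$, and hence $\|h\|_\infty\le M\|h\|_1$. Since $F(h)\ge\|h\|_1/\max(1,\|h\|_\infty)$, we obtain

$$\min(1,\|h\|_\infty)\le MF(h). \tag{9}$$

Suppose that $\|h\|_\infty>1$ and $F(h)\le4k/\gamma$. By (9), $u=\lceil F(h)\rceil$ lies between $1/M$ and $2F(h)$. For small $c_1$ it therefore satisfies (4). Also $\lambda\le u^{3/2}M\lambda^{5/2}$. Proposition 4.3 and (8) now give, with $C_2$ absolute,

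$$|S\cap U(h)|\le16kM^2F(h)+C_2M\lambda^{5/2}F(h)^{3/2}+\frac\gamma{4M}. \tag{10}$$

*Integration over levels.* By scaling, it suffices to prove (3) for $\tau=1$. Let $h\ne0$ be a null vector, and put

$$F=F(h),\qquad t_0=\frac{\gamma F}{4k},\qquad t_1=\min(1,\|h\|_\infty).$$

Then

$$\sum_{i\in S}\min(|h_i|,1)=\int_0^{t_1}|S\cap U(h/t)|\,dt.$$

The range $t\le t_0$ contributes at most $kt_0=\gamma F/4$. If $t_0\ge t_1$, we are done.

For $t_0<t<t_1$, we have $\|h/t\|_\infty>1$ and $F(h/t)\le F/t\le4k/\gamma$. So (10) applies to $h/t$. By (9), $t_1\le MF$. Hence, for small $c_1$,

$$t_1/t_0\le4kM/\gamma\le1/M\le n.$$

The range $t_0<t<t_1$ therefore contributes at most

$$16kM^2F\lambda+2C_2M\lambda^{5/2}F^{3/2}t_0^{-1/2}+\frac{\gamma t_1}{4M}\le\Big(16kM^2\lambda+4C_2\sqrt{\frac{kM^2\lambda^5}{\gamma}}+\frac\gamma4\Big)F.$$

Since $kM^2\lambda^5\le c_1\gamma^3$, each of the first two terms in parentheses is at most $\gamma/4$ when $c_1$ is small. Adding the two ranges proves (3). ∎

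### 4.5. Proofs of Theorems 3.2, 2.1 and 2.2

*Proof of Theorems 3.2 and 2.1.* Take $\gamma=1/4$ and $c=c_1/64$, and let $S$ satisfy (3).

Let $f$ be as in Definition 3.1, and let $h$ be a null vector. Let $t_1<\dots<t_d$ be the distinct nonzero values of $|h_i|$, and put $t_0=0$. The slopes

$$\sigma_l=\frac{f(t_l)-f(t_{l-1})}{t_l-t_{l-1}}$$

are nonnegative and nonincreasing. With $\sigma_{d+1}=0$, we have

$$f(|h_i|)=\sum_l(\sigma_l-\sigma_{l+1})\min(|h_i|,t_l).$$

Hence (3) implies

$$\sum_{i\in S}f(|h_i|)\le\frac14\sum_{i\in\Omega}f(|h_i|). \tag{11}$$

We next show that every admissible $J$ and every matrix $H$ with $AH=0$ satisfy

$$J(H_S)\le\tfrac25J(H). \tag{12}$$

We apply (11) to the null vectors $H\xi$ and average over $\xi\in\mathbb R^L$, in the spirit of [20]. There are four cases.

- **$p=0$.** Choose $\xi$ not orthogonal to any nonzero row of $H$, and take $f=\mathbf 1_{(0,\infty)}$.
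- **$p=q=1$.** Sum (11), with $f(t)=t$, over the columns of $H$.
- **$0<p\le1$ and $p<q\le2$.** Let $\xi$ have independent, identically distributed symmetric $q$-stable entries. Then $\mathbb E|\langle y,\xi\rangle|^p=c_{p,q}\|y\|_q^p$ with $0<c_{p,q}<\infty$. Take $f(t)=t^p$.
- **$J=J_f$.** Let $\xi$ be standard Gaussian. Jensen's inequality gives $\mathbb Ef(|\langle y,\xi\rangle|)\le f(\|y\|_2)$. Since $f(rt)\ge\min(t,1)f(r)$ and $\mathbb E\min(|\xi_1|,1)>5/8$, the same expectation is at least $\frac58f(\|y\|_2)$. This gives the constant $\frac14\cdot\frac85=\frac25$.

Every admissible objective is a sum of symmetric, subadditive functions of the rows. If $X$ is supported in $S$ and $AH=0$, then (12) yields

$$J(X+H)\ge J(X)-J(H_S)+J(H_{S^c})\ge J(X)+\tfrac15J(H).$$

Since $J(H)>0$ for $H\ne0$, the minimizer is unique. ∎

*Proof of Theorem 2.2.* Scale the null vector so that all its nonzero entries exceed $1$ in magnitude. Then its support is $U(h)$, and $F(h)\le u$. By Proposition 4.3, the support lies in some $Q\in\mathcal Q_u$.

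The kernel of $A_Q$ has dimension $d\le\|G_{Q,Q}-I\|_F^2\le16u^2M^2$. The zero set of a vector in this kernel is determined by at most $d$ of its indices, namely a basis of the coordinate functionals that vanish at the vector. So each $Q$ contains at most $(n+1)^d$ supports. Finally, $d\log(n+1)\le32u^2M^2\lambda$ is absorbed into $Cu^{3/2}M\lambda^{5/2}$. ∎

## 5. DISCUSSION

One example shows how much room is left. Let $m=4^j$, and let $A$ consist of the identity matrix and the normalized Sylvester–Hadamard matrix. Then $n=2m$ and $M=m^{-1/2}$. Uniqueness for all $X$ fails on any set of linearly dependent columns, which has two consequences.

- **The sparsity level.** No set of more than $m=M^{-2}$ columns is independent. So (2) is optimal up to a factor of order $\log^5n$.
- **The exceptional supports.** The Hadamard transform maps the indicator of a $j$-dimensional subspace of $\mathbb F_2^{2j}$ to the indicator of its orthogonal complement. This gives a dependent set of $2/M$ columns. For $k\ge4/M$, a fraction at least $(k/(2n))^{2/M}$ of the supports contain it. So some supports must be excluded, and the exponent $1/(16M)$ is optimal up to a factor of order $\log n$.

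We have not optimized the constants, and we do not claim that the fifth power of the logarithm is needed. The results concern real dictionaries and noiseless data. Row norms with $q>2$ and noisy measurements are not covered.
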